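\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Staking Pool Equilibria by Counting Pool Owners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the staking game of Gersbach, Mamageishvili and Schneider, a continuum of honest agents with continuously distributed costs choose between running a pool and delegating, while malicious agents always run pools. Their main theorem says that a unique threshold equilibrium exists exactly when the owners' share of a fixed positive reward exceeds the malicious share of the stake. We give a shorter proof by solving for the measure of honest pool owners instead of the threshold. The equilibria are then the fixed points of a continuous, non-increasing map from an interval to itself. This one observation yields existence, uniqueness and the threshold form together. It also covers the case in which owners keep the whole reward, where the threshold may lie above every agent's cost.
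\end{abstract}

\section{Introduction}

A proof-of-stake blockchain that permits staking pools has to decide how a pool's reward is divided between its owner and its delegators. If owners keep too little, honest agents prefer to delegate, and validation is left to malicious agents. \citet{GMS}, henceforth GMS, locate the point at which this happens. Their model has a measure $H$ of honest agents with atomless costs, a measure $M$ of malicious agents, a fixed positive reward, and free delegation. Owners keep a share $\lambda$ of the reward. By Theorem~1 of GMS, a unique equilibrium with a positive cost threshold exists precisely when $\lambda>M/(H+M)$.

The proof of GMS is elementary. It takes the threshold as the unknown, differentiates the indifference condition, and examines this condition at both ends of the cost range. A second argument then rules out equilibria that have no threshold.

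We start from a different question: if a measure $P$ of honest agents run pools, how many want to? The answer lies between $0$ and $H$ whatever the parameters are, and it can only fall when $P$ rises. Hence exactly one value of $P$ reproduces itself. Since the question makes sense for every strategy profile, equilibria without a threshold need no separate treatment. Since the answer always lies in $[0,H]$, the inequalities needed at the two endpoints hold automatically.

The resulting proof uses only the intermediate value theorem and no result of GMS. It applies to every $\lambda\in[0,1]$, whereas the existence argument of GMS is given for $\lambda<1$. At $\lambda=1$, the threshold may lie above all costs, and the theorem has to be read as allowing this. We identify exactly when it happens.

Section~\ref{sec:literature} describes earlier work and Section~\ref{sec:model} recalls the model. Section~\ref{sec:analysis} contains the proof and compares it with the original one. Section~\ref{sec:extensions} applies the argument to two design questions, and Section~\ref{sec:conclusion} closes with a summary.

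\section{Related Literature}\label{sec:literature}

\textit{Staking Pools:} The model, the theorem and the payoff comparison behind it are due to GMS. Theirs is the only earlier proof of the theorem that we know of. Other models of the choice between operating a pool and delegating are studied by \citet{Brunjes} and \citet{Kiayias}.

\textit{Threshold Models:} The device we use is classical. \citet{Granovetter} describes equilibrium participation as a fixed point of the distribution function of individual thresholds. \citet{Zusai} works with the aggregate best response in binary games with additively separable heterogeneity. \citet{Vanelli} derive a fixed-point equation of this kind for a continuum that includes anti-coordinating agents. Our contribution is only to show how much this device shortens the proof for the game of GMS.

\textit{Aggregative Games:} Proving existence and uniqueness through one equation in an aggregate is also standard for finitely many players, see \citet{Cornes}. \citet{Zhang} proceed in this way for a different staking game, in which validators choose how much to stake.

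\section{Model}\label{sec:model}

\subsection{The General Set-up}

Honest agents have measure $H>0$, malicious agents have measure $M>0$, and everyone holds one unit of stake. The block reward is $R>0$. An honest agent who runs a pool bears a private cost $c$. The distribution function $F$ of these costs is continuous, and $F(c)=0$ for all $c\le 0$, including $c=-\infty$.

GMS assume in addition that $H>M$ and that costs have a density on an interval $[0,T)$, where $T\le\infty$. We need neither assumption.

\subsection{Staking Pool Formation Game}

The game $\mathcal G$ is played for a given share $\lambda\in[0,1]$. Every malicious agent runs a pool. Every honest agent either runs a pool or delegates.\footnote{GMS also allow agents to stay idle. This pays zero and is never better than delegating. They break ties in favor of delegation, so the option is not used.} Let $P\in[0,H]$ be the measure of honest pool owners.

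Delegated stake is spread evenly over the pools. Thus the $M+P$ owners share the amount $\lambda R$ equally, and the $H-P$ delegators share the amount $(1-\lambda)R$ equally. An honest agent with cost $c$ therefore receives
\[
\frac{\lambda R}{M+P}-c\quad\text{as an owner,}
\qquad\qquad
\frac{(1-\lambda)R}{H-P}\quad\text{as a delegator.}
\]
At $P=H$, the second payoff is defined by its limit. This is $+\infty$ if $\lambda<1$, as in GMS, and $0$ if $\lambda=1$, when delegators are paid nothing.

\section{Equilibrium Analysis}\label{sec:analysis}

\subsection{Equilibrium Concept}

A single agent has no influence on $P$. An \emph{equilibrium} is a measurable assignment of actions to the honest agents in which each action is optimal, given the resulting $P$. We identify assignments that differ only on a set of measure zero. The following notion is that of GMS.

\begin{definition}[Threshold Equilibrium]\label{def:threshold}
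Suppose that in some equilibrium, agents with costs below $c^*$ run pools, agents with costs above $c^*$ delegate, and the two actions pay the same at cost $c^*$. If $c^*>0$, we call $c^*$ a threshold equilibrium.
\end{definition}

\subsection{Equilibrium Characterization}

We now prove Theorem~1 of GMS, together with uniqueness among all equilibria.

\begin{theorem}\label{thm:main}
Let $H,M,R>0$, let $F$ be continuous with $F(0)=0$, and let $\lambda\in[0,1]$. Then $\mathcal G$ has exactly one equilibrium. If
\begin{equation}\label{eq:bound}
\lambda>\frac{M}{H+M},
\end{equation}
there is exactly one threshold equilibrium. Otherwise there is none, and all honest agents delegate.
\end{theorem}

\begin{proof}
An agent with cost $c$ gains $\Delta(P)-c$ by running a pool instead of delegating, where
\[
\Delta(P)=\frac{\lambda R}{M+P}-\frac{(1-\lambda)R}{H-P}.
\]
So the best response to $P$ is to run a pool if $c<\Delta(P)$ and to delegate if $c>\Delta(P)$. As ties have measure zero, the equilibria correspond one-to-one to the solutions of
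\begin{equation}\label{eq:fixed}
P=B(P):=H\,F(\Delta(P)).
\end{equation}

Both terms of $\Delta$, taken with their signs, are non-increasing. Hence $B$ is a non-increasing map from $[0,H]$ to itself. It is continuous, since $\Delta$ has at most one pole, at $H$, and $B$ vanishes near such a pole. Thus $P-B(P)$ is continuous and strictly increasing, non-positive at $0$ and non-negative at $H$. It therefore has exactly one zero $P^*$.

The only candidate for a threshold equilibrium is the indifferent cost level $c^*=\Delta(P^*)$, and it is one exactly when it is positive. If $c^*>0$, then $\Delta(0)\ge c^*>0$. If $c^*\le0$, then $P^*=0$ by \eqref{eq:fixed}, so all honest agents delegate and $\Delta(0)=c^*\le0$. Finally, $\Delta(0)>0$ says that $\lambda H>(1-\lambda)M$, which is \eqref{eq:bound}.
\end{proof}

Condition \eqref{eq:bound} thus asks whether an agent without costs would open a pool when no other honest agent does.\footnote{The proof also covers $M=0$ with $\lambda>0$, if we set $\Delta(0)=+\infty$ and $F(+\infty)=1$.}

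We can also locate the threshold when costs lie in $[0,T)$. If $\lambda<1$, then $B(H)=0$. Hence $P^*<H$, so that $F(c^*)<1$ and $c^*<T$. If $\lambda=1$, then $c^*\ge T$ forces $P^*=H$ and thus $R/(H+M)=c^*\ge T$. Conversely, $R/(H+M)\ge T$ gives $B(H)=H$, so that $P^*=H$ and $c^*=R/(H+M)\ge T$.

The threshold therefore falls at or above $T$ exactly when $\lambda=1$ and $R\ge(H+M)T$. In this case all honest agents run pools. Definition~\ref{def:threshold}, like the definition of GMS, only requires $c^*>0$ and so admits this case. If one insisted on $c^*<T$, it would have to be excluded from their theorem and from ours.

\subsection{Comparison with the Original Proof}

In our notation, GMS solve $c=\Delta(HF(c))$, which is their equation~(4). Equation \eqref{eq:fixed} composes the same two maps in the opposite order. Both proofs rest on monotonicity and the intermediate value theorem, and both evaluate $\Delta(0)$. GMS also differentiate, but that step could be dropped from their proof as well. The change of unknown removes three further tasks.

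First, their equation presupposes that agents play a threshold strategy. GMS therefore add an argument that compares two agents with different costs. Equation \eqref{eq:fixed} is derived for an arbitrary profile, so it already accounts for all equilibria, including the one in which everybody delegates.

Second, the map $c\mapsto\Delta(HF(c))$ need not send the cost range into itself. A sign change has to be established, which GMS do through the divergence at $c=T$. For \eqref{eq:fixed}, both endpoint inequalities follow from $0\le F\le1$. Neither $T$ nor the support of $F$ enters the proof.

Third, this divergence is absent at $\lambda=1$, the share that maximizes security. The original route needs an additional existence argument there, while \eqref{eq:fixed} does not.

\section{Extensions}\label{sec:extensions}

Two further results follow from \eqref{eq:fixed}. We keep the assumptions of Theorem~\ref{thm:main} and the notation $P^*$ and $c^*=\Delta(P^*)$.

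\subsection{Maximal Blockchain Security}

GMS measure security by the honest share of pools, $P^*/(P^*+M)$. Their Proposition~1 is recovered as follows.

\begin{proposition}
The measure $P^*$ is non-decreasing in $\lambda$. In particular, $\lambda=1$ maximizes security.
\end{proposition}

\begin{proof}
Raising $\lambda$ weakly raises $\Delta$, and hence $B$, at every point. The strictly increasing function $P-B(P)$ weakly falls, so its zero cannot move to the left.
\end{proof}

\subsection{A Target for the Threshold}

A designer may want the threshold to exceed a given level $a$. The last paragraph of the proof of Theorem~\ref{thm:main} treats $a=0$, and the same reasoning applies to other levels.

\begin{proposition}
Let $a\ge0$ satisfy $F(a)<1$, and put $p=HF(a)$. Then $c^*>a$ if and only if
\begin{equation}\label{eq:target}
\lambda>\frac{M+p}{H+M}\left(1+\frac{a(H-p)}{R}\right).
\end{equation}
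\end{proposition}

\begin{proof}
Recall that $P^*=HF(c^*)$. If $c^*>a$, then $P^*\ge p$, and so $\Delta(p)\ge c^*>a$. If $c^*\le a$, then $P^*\le p$, and so $\Delta(p)\le c^*\le a$. Hence $c^*>a$ is equivalent to $\Delta(p)>a$. Multiplying by $(M+p)(H-p)/R>0$ turns this into
\[
\lambda(H+M)-(M+p)>\frac{a(M+p)(H-p)}{R},
\]
which is \eqref{eq:target}.
\end{proof}

When $a$ is the cost level at which full security is reached, \eqref{eq:target} is the bound that appears in Theorem~3 of GMS.

\section{Conclusion}\label{sec:conclusion}

With atomless costs, the equilibria of the staking pool formation game are the fixed points of a continuous, non-increasing map of $[0,H]$ into itself. This gives existence, uniqueness and the threshold form in one step. The bound $M/(H+M)$ then comes from comparing the two payoffs when only malicious agents run pools.

\end{document}
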